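\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Dev}{Dev}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diam}{diam}

\title{Transfer learning for causal forests:\\ the sharp cost of reusing the source sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The offset causal forest estimates the Conditional Average Treatment Effect (CATE) of a target domain by relabelling a source sample and growing a forest on it. Jocteur, Maume-Deschamps and Ribereau state that it is $L^1$-consistent when the offsets of both treatment arms are consistent. These offsets, however, are evaluated on the source sample that helped to build them. We determine the worst-case cost of this reuse. With $n$ source points, $m$ target points, Gaussian target noise, and root mean squared errors $\sigma_s$ and $\sigma$ for the source and offset models, the cost has order
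\[
\min\Bigl\{1,\ \frac{\rho}{\ln(1+\sqrt\rho/\sigma)}\Bigr\},\qquad \rho=\frac{m\sigma_s^2}{n},
\]
up to the forest's own error. The upper bound holds for arbitrary learners with bounded errors, and the lower bound holds for every forest. For other noise laws, the upper bound holds with a mutual information in place of $m\sigma_s^2$. When the cost vanishes, the forest is consistent if and only if a smoothed difference of the two offset errors vanishes, so neither offset has to converge. We also prove almost sure convergence.
\end{abstract}

{\bf keywords:} causal forest, transfer learning, offset method, data reuse, strong consistency

\section{Introduction}\label{sec:intro}

Treatment effects are often wanted for a population in which few outcomes have been recorded, while a related population has been observed at length. Under \textit{model shift}, the two populations share their covariate distribution but respond differently.

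The \textit{offset method} \cite{WHS} fits a model on the source, learns a correction from the target residuals, and adds this correction to the source labels. Jocteur, Maume-Deschamps and Ribereau \cite{JMR26} feed the new labels to the causal forest HTERF \cite{JMR24}. Their Theorem~2 states $L^1$-consistency when the errors of both offsets are bounded and tend to zero in $L^2$. It requires bounded outcomes, continuous regression functions, independent covariates, about $\sqrt n$ trees, and leaves of at least $C\sqrt n(\ln n)^\beta$ points with $\beta>5/2$. They ask for lighter assumptions and for almost sure convergence.

A difficulty specific to this algorithm is that the source sample is used twice. The offset depends on it through the residuals and is then evaluated at the source points, where its error may be much larger than at a new point. Our starting observation is that the offset learner sees the source only through residuals blurred by the target noise. This limits the effect of the reuse, whichever learners are chosen.

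The contributions are the following.
\begin{itemize}
\item We show that the CATE error is asymptotically a local average of the \emph{difference} of the two offset errors. This gives a necessary and sufficient condition for consistency, in mean and almost surely, without the requirements listed above (Theorem~\ref{th:main}).
\item We give a finite-sample bound with an explicit term for the reuse of the source sample (Theorem~\ref{th:bound}).
\item We prove that this term is sharp for every forest (Theorem~\ref{th:lower}). In particular, consistency of the offsets at a new point does not by itself imply consistency of the forest.
\end{itemize}

Section~\ref{sec:back} recalls the setting and earlier work. Section~\ref{sec:offset} describes the offset method and the information it passes on. Section~\ref{sec:causal} contains the convergence results, Section~\ref{sec:opt} the lower bound, and Section~\ref{sec:disc} a discussion. Technical proofs are in the appendices.

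\section{Some background}\label{sec:back}

\subsection{The causal framework}

The source sample $\DD^s=(X_i,W_i,Y_i)_{i\le n}$ consists of copies of $(X,W,Y)\in\mathbb R^d\times\{0,1\}\times\mathbb R$, with law $P$. The target sample is $\DD^t=(X^t_j,W^t_j,Y^t_j)_{j\le m}$, where $m=m_n$ and $Y^t=Y^t(W^t)$ for potential outcomes $Y^t(0),Y^t(1)$. Both covariate vectors have law $\mu$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. The quantity to be estimated is
\[
\tau^t=\tau^t_1-\tau^t_0,\qquad \tau^t_w(x)=\EE[Y^t(w)\mid X^t=x].
\]
The source regression functions and the true offsets are
\[
f^s_w(x)=\EE[Y\mid X=x,W=w],\qquad f^o_w=\tau^t_w-f^s_w .
\]
We write $\pi_w(x)=\PP(W=w\mid X=x)$ and $\pi=\pi_1$. Positive constants $c,C$ may change from line to line.

\subsection{HTERF}

A \emph{tree} is a partition of the covariate space obtained by repeatedly cutting a cell into its parts $\{x^{(j)}<t\}$ and $\{x^{(j)}\ge t\}$. HTERF chooses cuts that separate the estimated treatment effects of the two children. Its prediction at $x$ is the treated mean minus the control mean in the leaf of $x$, averaged over the trees. We never use the form of the splitting criterion.

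Several results cover forests trained on i.i.d.\ labels. Almost sure convergence is proved for HTERF in \cite{JMR24}, and for honest regression forests by Bladt and Lemvig \cite{BL}. Lugosi and Nobel \cite{LN}, Nobel \cite{Nobel}, and Wager and Walther \cite{WW} avoid honesty by working uniformly over partitions. We follow this second route, because the relabelling destroys honesty: every new label may depend on every source outcome. Some growth of the leaves is needed in general, as the one-dimensional results of \cite{CSW} show.

\subsection{Transfer learning}

Wang and Schneider \cite{WS} bound the error of the offset method for kernel ridge regression. Rates for estimators of the form ``source model plus offset'' are given in \cite{Du,LR}, and Kallus, Puli and Shalit \cite{KPS} correct a confounded CATE in a similar way. The estimators of \cite{Du,LR,KPS} do not return to the source sample after the offset is learned. For regression on estimated labels, Kennedy \cite{Ken} writes the error as an oracle error plus a smoothed bias, when the nuisance functions come from an independent sample. Theorem~\ref{th:main} has this form without that independence. To our knowledge, \cite{JMR26} contains the only earlier convergence theorem for the offset causal forest.

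Controlling data reuse by mutual information is due to Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR}, who also note that added noise limits this information. High-probability versions use max-information \cite{Dwork} or maximal leakage \cite{EGI}. Learners that encode their sample in their output appear in \cite{Bas}. Here the noise is already present in the target outcomes. We need a bound that is uniform over trees and has the right dependence on the accuracy of the offset.

\section{The offset approach}\label{sec:offset}

\subsection{Presentation}

The algorithm of \cite{JMR26} has three steps.
\begin{enumerate}
\item Compute source models $\hat f^s_0,\hat f^s_1$ from $\DD^s$.
\item Compute offset models $\hat f^o_0,\hat f^o_1$ from
\[
R=\bigl(X^t_j,\ W^t_j,\ Y^t_j-\hat f^s_{W^t_j}(X^t_j)\bigr)_{j\le m}.
\]
\item Grow a causal forest on $(X_i,W_i,Y^{new}_i)_{i\le n}$, where $Y^{new}_i=Y_i+\hat f^o_{W_i}(X_i)$.
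\end{enumerate}
The first two steps may use any measurable learners, fitted arm by arm or jointly, so both variants of \cite{JMR26} are covered. The learners may use independent random seeds. The seed of the second step is regarded as part of $R$.

\subsection{Information carried by the residuals}

\begin{definition}
Let $I$ be the mutual information between $\DD^s$ and $R$. The \emph{maximal leakage} $H$ is the infimum of the numbers $h$ for which some probability measure $Q$ satisfies $\PP(R\in\cdot\mid\DD^s)\le e^hQ(\cdot)$ almost surely.
\end{definition}

Since $I=\min_Q\EE\KL(\PP(R\in\cdot\mid\DD^s)\,\|\,Q)$, we have $I\le H$. Let $p(\cdot\mid x,w)$ denote the conditional density of $Y^t$, when it exists.

\begin{lemma}\label{lem:leak}
\begin{enumerate}
\item[(a)] Suppose that $|\hat f^s_w|\le M'$, and that an integrable function $\bar p$ satisfies $p(y+u\mid x,w)\le\bar p(y)$ for all $x,w,y$ and $|u|\le M'$. Then $H\le m\ln\int\bar p$.
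\item[(b)] Suppose that $\KL(p(\cdot+u\mid x,w)\,\|\,p(\cdot\mid x,w))\le C_0u^2$ for all $x,w,u$, and that $\EE[(\hat f^s_{W^t}-f^s_{W^t})^2(X^t)]\le\sigma_s^2$. Then $I\le C_0m\sigma_s^2$.
\item[(c)] If each residual is rounded to one of $2^b$ fixed values, then $H\le mb\ln2$.
\end{enumerate}
\end{lemma}

Part (a) covers bounded outcomes with a bounded conditional density. Part (b) covers Gaussian noise.

\begin{proof}
Condition on $\DD^s$ and the source models. This does not change the law of the target covariates, the target treatments and the second seed. Given these as well, the residuals have density $\prod_jp(r_j+\hat f^s_{W^t_j}(X^t_j)\mid X^t_j,W^t_j)$. For (a), bound it by $\prod_j\bar p(r_j)$. For (b), let $Q$ be the law that $R$ would have with $f^s_w$ in place of $\hat f^s_w$, and use the additivity and convexity of $\KL$. For (c), any law on $2^{mb}$ points is at most $2^{mb}$ times the uniform law.
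\end{proof}

\section{Causal adaptation}\label{sec:causal}

\subsection{Overview}

We use the following notation.
\begin{itemize}
\item The forest has $B$ trees $T_1,\dots,T_B$, and $\langle\cdot\rangle$ is the average over $\ell\le B$. The leaf of $T_\ell$ containing $x$ is $A_\ell(x)$.
\item Tree $\ell$ computes its leaf means on the \emph{estimation points}, indexed by $J_\ell\subset\{1,\dots,n\}$. Their empirical measure is $P_\ell$, and that of $\DD^s$ is $P_n$.
\item $E_w=\hat f^o_w-f^o_w$ is the offset error in arm $w$. The ideal label is $Z=Y+f^o_W(X)$, so that $\EE[Z\mid X,W=w]=\tau^t_w(X)$.
\item $\one_w$ and $\one_A$ are the indicators of $\{W=w\}$ and $\{X\in A\}$. In $Pz$, the function $z$ is held fixed even if it depends on the data.
\end{itemize}
For a function $z$ of a source observation and a function $\phi$ of $x$, put
\[
S_wz(x)=\Bigl\langle\frac{P_\ell(z\one_w\one_{A_\ell(x)})}{P_\ell(\one_w\one_{A_\ell(x)})}\Bigr\rangle,\qquad
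\Pi\phi(x)=\Bigl\langle\frac{\int_{A_\ell(x)}\phi\,d\mu}{\mu(A_\ell(x))}\Bigr\rangle,
\]
with $0/0=0$. Note that $\|\Pi\phi\|_1\le\|\phi\|_1$. The estimator is
\begin{equation}\label{eq:est}
\hat\tau=S_1(Z+E_1)-S_0(Z+E_0).
\end{equation}

\subsection{Convergence result}

\begin{hyp}\label{hyp:data}
The samples are initial segments of two independent i.i.d.\ sequences. The target is unconfounded, that is, $(Y^t(0),Y^t(1))$ is independent of $W^t$ given $X^t$. For a constant $M$, we have $|E_0|,|E_1|\le M$. One of the following holds:
\begin{enumerate}
\item[(a)] $Z$ is bounded, and $0<\pi<1$ $\mu$-almost everywhere;
\item[(b)] $\EE|Z|^p<\infty$ for some $p>1$, and $\eta\le\pi\le1-\eta$ for some $\eta>0$.
\end{enumerate}
\end{hyp}

\begin{hyp}\label{hyp:forest}
There are constants $\kappa,\delta,\theta>0$ and deterministic sequences $B\ge1$, $N\ge\kappa n$, $L=o(n)$, $K=o(n)$ with the following properties.
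\begin{enumerate}
\item The sets $J_\ell$ have size $N$ and are independent of the data and of the learners' seeds.
\item Each tree has at most $L$ leaves.
\item Each leaf contains at most $K$ estimation points.
\item Each cut leaves at least a fraction $\delta$ of the cell's estimation points on each side.
\item The cuts of the forest are made in succession. Given the data, the intermediate models, the $J_\ell$, the earlier cuts and the cell to be cut, each coordinate is used with probability at least $\theta$.
\end{enumerate}
\end{hyp}

Any minimum leaf size that tends to infinity gives item~2. For almost sure statements we also use
\begin{equation}\label{eq:star}
\frac{Bn}{K\ln n}\longrightarrow\infty ,
\end{equation}
which holds for a single tree if $K=o(n/\ln n)$. Define the remainder
\[
r_n=\bigl\|\hat\tau-\tau^t-\Pi(E_1-E_0)\bigr\|_1 .
\]

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{hyp:data} and \ref{hyp:forest} hold, and let $\sigma=\sigma_n\in(0,1]$ be deterministic.
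\begin{enumerate}
\item[(i)] If $\max_w\EE\|E_w\|_2^2\le M^2\sigma^2$ and
\[
I=o\bigl(n\ln(e/\sigma)\bigr),
\]
then $\EE r_n\to0$. Hence $\EE\|\hat\tau-\tau^t\|_1\to0$ if and only if $\EE\|\Pi(E_1-E_0)\|_1\to0$.
\item[(ii)] Suppose that, almost surely, $\max_w\|E_w\|_2\le M\sigma$ for all large $n$. If $H=o(n\ln(e/\sigma))$ and \eqref{eq:star} holds, then $r_n\to0$ almost surely. Hence $\|\hat\tau-\tau^t\|_1\to0$ almost surely if and only if $\|\Pi(E_1-E_0)\|_1\to0$ almost surely.
\item[(iii)] Whatever $I$ and $H$ are, if $n^{-1}\sum_i|E_{W_i}(X_i)|\to0$ in mean, then $\|\hat\tau-\tau^t\|_1\to0$ in mean. Under \eqref{eq:star}, the same implication holds for almost sure convergence.
\end{enumerate}
\end{theorem}

For the quantitative version, define for $\sigma\in(0,1]$ and $\rho>0$
\[
\Psi(\sigma,\rho)=\min\Bigl\{1,\frac{\rho}{\ln(1+\sqrt\rho/\sigma)}\Bigr\}.
\]
It has order $\sigma\sqrt\rho$ when $\rho\le\sigma^2$. Along any sequence,
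\begin{equation}\label{eq:psi}
\Psi(\sigma,\rho)\to0\quad\Longleftrightarrow\quad\rho=o(\ln(e/\sigma)).
\end{equation}
Indeed, $\ln(1+\sqrt\rho/\sigma)\le\ln(e/\sigma)+\rho$ gives the direct implication. For the converse, use $\Psi\le\sqrt\rho+\rho$ along subsequences with $\rho\to0$, and $\ln(1+\sqrt\rho/\sigma)\ge c\ln(e/\sigma)$ along those with $\rho$ bounded below.

Let $\gamma\in(0,1]$ be the solution of
\begin{equation}\label{eq:gamma}
\theta(1-\delta)^{1-\gamma}+(1-\theta)2^\gamma=1 .
\end{equation}
It exists and is unique, since the left side increases from $1-\theta\delta$ to $2-\theta$ on $[0,1]$.

\begin{theorem}\label{th:bound}
Suppose that Assumptions \ref{hyp:data}(a) and \ref{hyp:forest} hold, with $\eta\le\pi\le1-\eta$ and $X\in[0,1]^d$. Let $\tau^t$ and $\pi$ be H\"older with exponent $a\in(0,1]$ and constant $\Lambda\ge0$. If $\max_w\EE\|E_w\|_2^2\le M^2\sigma^2$ and $I\le n\rho$, then
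\[
\EE r_n\le C\Bigl(\Psi(\sigma,\rho)+\sqrt{L/n}+\Lambda(K/n)^{a\gamma}\Bigr),
\]
where $C$ depends only on $d,\kappa,\eta,M$ and $\|Z\|_\infty$. Consequently, $\EE\|\hat\tau-\tau^t\|_1$ is at most $\EE\|E_1-E_0\|_1$ plus this quantity.
\end{theorem}

Theorem~\ref{th:bound} is proved in Appendix~\ref{app:bound}.

\begin{remark}\label{rem:compare}
The hypotheses of \cite[Theorem~2]{JMR26} imply Assumptions \ref{hyp:data}(a) and \ref{hyp:forest} and condition \eqref{eq:star}, once two conventions that are tacit there are made explicit: $0<\pi<1$, and the estimation points form a non-vanishing fraction of the sample. The hypothesis that $E_w\to0$ in $L^2$ has two readings. If the error is measured at the source points, part (iii) contains that theorem and adds almost sure convergence. If it is measured at an independent point, as in the proof given there, part (i) applies whenever $I=O(n)$. Section~\ref{sec:opt} shows that the statement is false in this second reading without a further condition.
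\end{remark}

\begin{remark}
The choice $\sigma=1$ is always allowed. In the usual transfer regime $m=o(n)$, under Lemma~\ref{lem:leak}(a) or (c), nothing beyond boundedness is therefore asked of the separate offset errors. It suffices that $\hat f^o_1-\hat f^o_0$ converges to $f^o_1-f^o_0$. Unconfoundedness of the source is never needed.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\mu_w=\pi_w\mu$, and let $\|\cdot\|_{(w)}$ be the norm of $L^1(\mu_w)$. Let $\phi_A$ denote the $\mu$-average of $\phi$ on $A$. With $T$ ranging over all trees with at most $L$ leaves, put
\[
\Dev_\ell(z)=\sup_T\sum_{A\in T}|(P_\ell-P)(z\one_A)|,\qquad \Dev(z)=\langle\Dev_\ell(z)\rangle,
\]
\[
\osc(\phi)=\Bigl\langle\sum_{A\in T_\ell}\int_A|\phi-\phi_A|\,d\mu\Bigr\rangle .
\]
We say that a sequence \emph{vanishes} if it tends to zero in mean and, under \eqref{eq:star}, almost surely. By Lemmas \ref{lem:reuse} and \ref{lem:shrink} of Appendix~\ref{app:proofs}, $\Dev(z)$ vanishes for each fixed bounded $z$, and $\osc(\phi)$ vanishes for each fixed $\phi\in L^1(\mu)$.

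\emph{Step 1: two deterministic inequalities.} Let $z$ be bounded and $q(x)=P(z\mid X=x,W=w)$. Let $\bar z_A$ be the empirical arm-$w$ mean of $z$ in a leaf $A$ of $T_\ell$. Then
\begin{equation}\label{eq:leaf}
\mu_w(A)\bar z_A=P_\ell(z\one_w\one_A)+\bar z_A\,(P-P_\ell)(\one_w\one_A),
\end{equation}
and
\[
P(z\one_w\one_A)-\mu_w(A)q_A=\int_Aq\,\bigl(\pi_w-(\pi_w)_A\bigr)\,d\mu .
\]
Summing absolute values over the leaves and averaging over the trees gives
\begin{align}
\|S_wz\|_{(w)}&\le\kappa^{-1}P_n|z\one_w|+\|z\|_\infty\Dev(\one_w),\label{eq:in}\\
\|S_wz-\Pi q\|_{(w)}&\le\Dev(z\one_w)+\|z\|_\infty\bigl(\Dev(\one_w)+\osc(\pi)\bigr).\label{eq:out}
\end{align}
Both hold however $z$ and the trees depend on the data.

\emph{Step 2: the ideal labels.} For an integer $k$, let $Z'=Z\one_{\{|Z|\le k\}}$, $Z''=Z-Z'$ and $q'(x)=\EE[Z'\mid X=x,W=w]$. Then
\[
\|S_wZ-\tau^t_w\|_{(w)}\le\|S_wZ'-\Pi q'\|_{(w)}+\osc(q')+P|Z''|+\|S_wZ''\|_{(w)} .
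\]
The first term vanishes by \eqref{eq:out}, and so does the second. In case (a), $Z''=0$ for large $k$. In case (b), Lemma~\ref{lem:stab} bounds the upper limit of the last term by $C(P|Z''|^p)^{1/p}$. This holds in mean by H\"older's inequality, and almost surely by the law of large numbers. Letting $k\to\infty$ shows that $\|S_wZ-\tau^t_w\|_{(w)}$ vanishes.

\emph{Step 3: the offset errors.} By \eqref{eq:out},
\[
\|S_wE_w-\Pi E_w\|_{(w)}\le\Dev(E_w\one_w)+M\bigl(\Dev(\one_w)+\osc(\pi)\bigr).
\]
Apply Lemma~\ref{lem:reuse} to $z=E_w\one_w/M$, with $\rho=(I+1)/n$ for (i) and $\rho=(H+2\ln n)/n$ for (ii). By \eqref{eq:psi}, the right side tends to zero in mean in case (i). With the Borel--Cantelli lemma, it does so almost surely in case (ii). In case (iii), \eqref{eq:in} gives $\|S_wE_w\|_{(w)}\to0$ in the required mode.

\emph{Step 4: change of norm.} In case (b), $\|\phi\|_1\le\eta^{-1}\|\phi\|_{(w)}$. In case (a), the functions of Steps 2 and 3 are uniformly bounded, and
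\[
\|\phi\|_1\le\epsilon^{-1}\|\phi\|_{(w)}+\|\phi\|_\infty\,\mu(\pi_w<\epsilon),
\]
where $\mu(\pi_w<\epsilon)\to0$ as $\epsilon\to0$. So the limits of Steps 2 and 3 hold for $\|\cdot\|_1$, and \eqref{eq:est} finishes the proof.
\end{proof}

The next corollary, proved in Appendix~\ref{app:proofs}, does not assume that the offset errors converge.

\begin{corollary}\label{cor}
Let the samples be as in Assumption~\ref{hyp:data}, with $Y$ and $Y^t$ bounded and $0<\pi<1$. Suppose that $p(y\mid x,w)$ is bounded and that the target propensity is bounded away from $0$ and $1$. Under Assumption~\ref{hyp:forest}, $\EE\|\hat\tau-\tau^t\|_1\to0$ in each of the following cases.
\begin{enumerate}
\item[(a)] We have $m\to\infty$ and $m=O(n)$. The four intermediate models are regression forests that satisfy Assumption~\ref{hyp:forest} relative to their own training samples.
\item[(b)] We have $L=o(m)$ and $m=o(n)$, and $\mu$ has a density. The source models are uniformly bounded and $\EE\|\hat f^s_w-f^s_w\|_1\to0$. Each $\hat f^o_w$ is the one-nearest-neighbour rule on the residuals of arm $w$.
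\end{enumerate}
\end{corollary}

In case (b), none of $E_0$, $E_1$ and $E_1-E_0$ tends to zero, because each contains an unaveraged noise variable.

\section{Optimality results}\label{sec:opt}

Throughout this section, in both domains, the covariate is uniform on $[0,1]^d$, the treatment is an independent fair coin, and the outcome is an independent centred noise. We assume that $|Y|\le1$ and that $Y^t$ has a density $p$. Thus $f^s_w=f^o_w=\tau^t=0$. A \emph{slab} is a set defined by an interval for $x^{(1)}$.

\subsection{A matching lower bound}

\begin{theorem}\label{th:lower}
For all $n,m\ge1$ and $\sigma,\sigma_s\in(0,1]$, there are learners whose outputs are bounded by $1$ and always satisfy
\[
\|\hat f^s_w-f^s_w\|_2\le\sigma_s,\qquad\|E_w\|_2\le\sigma,\qquad E_1=E_0,
\]
such that every forest obeying items 1 and 2 of Assumption~\ref{hyp:forest} has
\[
\EE r_n=\EE\|\hat\tau-\tau^t\|_1\ge c\,\Psi\bigl(\sigma,m\sigma_s^2/n\bigr)-C\sqrt{L/n}.
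\]
The constants depend only on $p$, $d$ and $\kappa$.
\end{theorem}

For Gaussian $p$, Lemma~\ref{lem:leak}(b) and Theorem~\ref{th:bound} with $\Lambda=0$ give the upper bound $C\Psi(\sigma,m\sigma_s^2/n)+C\sqrt{L/n}$ for all learners with these error bounds. Hence $\EE r_n\to0$ for all such learners \emph{if and only if}
\[
m\sigma_s^2=o\bigl(n\ln(e/\sigma)\bigr).
\]
For bounded noise with a bounded density and arbitrary bounded source models, Lemma~\ref{lem:leak}(a) gives in the same way the exact condition $m=o(n\ln(e/\sigma))$. In that setting:
\begin{itemize}
\item consistency of the offset difference suffices if and only if $m=o(n)$;
\item consistency of both offsets, at an unspecified rate, suffices if and only if $m=O(n)$;
\item a rate $\sigma=m^{-b}$ for both offsets, with $b>0$ and $m\to\infty$, suffices if and only if $m=o(n\ln n)$.
\end{itemize}

\begin{proof}
The source learner selects, from a finite list, the function that is most correlated with the source treatments. It transmits the index of this function through the residuals. Put
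\[
G(g)=\frac1n\sum_{i\le n}(2W_i-1)g(X_i).
\]

\emph{Step 1: the list.} Let $q\ge1$ be an integer and $\rho=q/n$. We construct a set $\mathcal G=-\mathcal G$ of at most $2^q$ functions, with $|g|\le1$ and $\|g\|_2\le\sigma$, such that
\begin{equation}\label{eq:list}
\EE\max_{g\in\mathcal G}G(g)\ge c\,\Psi(\sigma,\rho)-1/n .
\end{equation}

Suppose that $\rho\le\sigma^2$. Take $q$ disjoint slabs of mass $\sigma^2/q$. Let $g$ be an arbitrary sign on each slab and zero elsewhere. The sum $\Sigma$ of $2W_i-1$ over one slab has variance $v=\sigma^2/\rho\ge1$, and $\EE\Sigma^4\le v+3v^2\le4v^2$. H\"older's inequality gives $\EE|\Sigma|\ge\sqrt v/2$. So the left side of \eqref{eq:list} equals $\rho\,\EE|\Sigma|\ge\sigma\sqrt\rho/2$, while $\Psi(\sigma,\rho)\le\sigma\sqrt\rho/\ln2$.

Suppose that $\rho>\sigma^2$. Put $b=\lceil\log_2(\rho/\sigma^2)\rceil$ and $k=\min\{n,\lfloor q/(b+1)\rfloor\}$. Take $k$ disjoint slabs of mass $1/n$ and divide each into $2^b$ equal pieces. In each slab, let $g$ be a sign on one piece, and let $g$ be zero everywhere else. There are $2^{k(b+1)}\le2^q$ such functions, and $\|g\|_2^2=k2^{-b}/n\le\sigma^2$. Each slab contributes a nonnegative amount to $\max G$. It contributes $1/n$ when it contains exactly one source point, which has probability $(1-1/n)^{n-1}\ge1/e$. So the left side of \eqref{eq:list} is at least $k/(en)$. Since $b+1\le C\ln(1+\sqrt\rho/\sigma)$, this proves \eqref{eq:list}.

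\emph{Step 2: transmission.} We use a random linear code and the Bhattacharyya bound, both classical \cite{Gal}. Let $\beta=\int\sqrt{p(y)p(y+1)}\,dy$. It is less than $1$, because a density cannot be periodic. Set
\[
x_0=(1-\beta)m\sigma_s^2/2,\qquad q=\lfloor x_0\rfloor-2 .
\]
If $q<1$, then $m\sigma_s^2\le C$ and $\Psi(\sigma,m\sigma_s^2/n)\le C/\sqrt n$, so the theorem holds with zero models. Otherwise $x_0/4\le q\le m\sigma_s^2$, and therefore $\Psi(\sigma,q/n)\ge c\Psi(\sigma,m\sigma_s^2/n)$.

Index $\mathcal G$ by $\{0,1\}^q$, with repetitions if necessary. Let $u$ be the first index that maximizes $G$. The source learner returns, for both arms,
\[
F_u(x)=\one_{\{x^{(1)}<\sigma_s^2\}}\,\bigl(u\cdot\xi(x)\bmod2\bigr),
\]
where $\xi(x)$ lists the first $q$ binary digits of $x^{(1)}/\sigma_s^2$. Clearly $\|F_u\|_2\le\sigma_s$.

The offset learner estimates $u$ from $R$ by maximum likelihood, and returns the corresponding $\hat g\in\mathcal G$ for both arms. For $u'\ne u$, the functions $F_u$ and $F_{u'}$ differ on a set of mass $\sigma_s^2/2$. The Hellinger affinity between the two laws of one target record is thus $1-(1-\beta)\sigma_s^2/2$. Apply Markov's inequality to the square root of the likelihood ratio and sum over $u'$. Given $\DD^s$, the probability of a decoding error is at most $2^qe^{-x_0}\le1/4$. By the symmetry of $\mathcal G$, we always have $G(\hat g)\ge-\max G$. Hence
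\begin{equation}\label{eq:decode}
\EE G(\hat g)\ge\tfrac12\,\EE\max_{g\in\mathcal G}G(g).
\end{equation}

\emph{Step 3: the forest.} Here $\mu_w=\mu/2$. Summing \eqref{eq:leaf} over the leaves, with $z=Y+\hat g$, gives
\[
\frac12\int\hat\tau\,d\mu\ge\bigl\langle P_\ell\bigl((2W-1)(Y+\hat g)\bigr)\bigr\rangle-2\Dev(\one_0)-2\Dev(\one_1).
\]
The index $u$ is a symmetric function of the source observations, and the $J_\ell$ are independent of the data. So the first term on the right has expectation $\EE G(\hat g)$. By Lemma~\ref{lem:count}, $\EE\Dev(\one_w)\le C\sqrt{L/n}$. Now use \eqref{eq:list} and \eqref{eq:decode}.
\end{proof}

\subsection{Consistent offsets with an inconsistent forest}

The following examples have $|Y^t|\le1$. With a continuous source noise, they satisfy the distributional assumptions of \cite{JMR26}. They justify the last sentence of Remark~\ref{rem:compare}.

The first uses an ordinary offset learner. Let $m/n\to\infty$, and divide the cube into $k=\lceil\sqrt{nm}\rceil$ equal slabs. Let $U$ be the union of the slabs that contain a source point, and take $\hat f^s_w=-w\one_U$. Let $\hat f^o_w$ average the residuals of arm $w$ in each slab, with value zero if there are none. For $V$ binomial with parameters $m$ and $1/(2k)$, and for every $x$,
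\[
\EE\bigl[(\hat f^o_w(x)-w\one_U(x))^2\mid\DD^s\bigr]\le\EE\frac2{V+1}\le\frac{4k}m\longrightarrow0 .
\]
Since $\mu(U)\le n/k\to0$, all four intermediate models are $L^2$-consistent. At the source points, however, $\hat f^o_w$ converges to $w$. The proof of Theorem~\ref{th:main}(iii), with $f^o_w$ and $\tau^t_w$ replaced by $w$, gives $\EE\|\hat\tau-1\|_1\to0$, although $\tau^t=0$.

The second shows that a small target sample gives no protection if the noise density is unbounded. Let $m\to\infty$ arbitrarily slowly, and put $q=n^2$ and $\epsilon_n=2^{-n-q-2}$. Choose a symmetric density with $\PP(0<Y^t<\epsilon_n)\ge m^{-1/4}$ for all large $n$. One is obtained by interpolating the distribution function linearly between the $\epsilon_n$. In the preceding proof, take $\sigma=1/n$ and replace $F_u$ by the constant $2^{-n}\sum_{j\le q}u_j2^{-j}$. By Hoeffding's inequality, the median of the target noises lies in $[-\epsilon_n,\epsilon_n]$ with probability tending to one. Rounding the median residual then recovers $u$, so \eqref{eq:decode} holds for large $n$. Steps 1 and 3 give $\liminf\EE\|\hat\tau-\tau^t\|_1>0$, while all intermediate models are again $L^2$-consistent.

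\section{Discussion}\label{sec:disc}

The error of the offset causal forest has three parts: the smoothed difference of the offset errors, the forest's own error, and the cost $\Psi$ of using the source twice. Under Lemma~\ref{lem:leak}(a) or (c) with $m\le n$, this cost is $O(\sqrt{m/n})$, so sample splitting is not needed for consistency when $m=o(n)$. In other regimes, fitting the source models on a separate source sample makes $I=H=0$.

The lower bound is a worst case over learners, and a particular learner may pay less. We do not claim that the forest terms of Theorem~\ref{th:bound} are optimal. As in \cite[Theorem~2]{JMR26}, the final forest is grown on the relabelled source sample alone. The choice of the leaf size by cross-validation, also raised in \cite{JMR26}, is not treated here.

\appendix
\section{Proof of results}\label{app:proofs}

We use four standard facts.
\begin{enumerate}
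\item[(F1)] For a class $\mathcal U$ of VC dimension at most $V\ge1$, points $x_i$, reals $a_i$ and independent uniform signs $\varsigma_i$,
\[
\EE\sup_{U\in\mathcal U}\Bigl|\sum_i\varsigma_ia_i\one_U(x_i)\Bigr|\le C\Bigl(V\sum_ia_i^2\Bigr)^{1/2}
\]
\cite[Corollary~2.2.8 and Theorem~2.6.4]{VW}.
\item[(F2)] (Bousquet's inequality \cite[Theorem~12.5]{BLM}.) Let $\Xi=\sup_f\sum_{i\le N}f(O_i)$, with $O_i$ i.i.d.\ and $f$ in a countable class of centred functions, each bounded by $1$ and of variance at most $v$. For $u\ge0$,
\[
\ln\EE e^{u\Xi}\le u\EE\Xi+(2\EE\Xi+Nv)(e^u-1-u).
\]
\item[(F3)] (Donsker--Varadhan inequality \cite[Chapter~4]{BLM}.) For probability measures $Q_1,Q_0$ and bounded $F$, $\int F\,dQ_1\le\KL(Q_1\|Q_0)+\ln\int e^F\,dQ_0$.
\item[(F4)] Suppose that a class of sets has at most $S$ traces on any $2N$ points, and let $P_N$ be the empirical measure of $N$ i.i.d.\ points. With probability at least $1-\alpha$, all its members satisfy $NP(U)\le2NP_N(U)+4\ln(4S/\alpha)$. This follows from the relative deviation bound \cite[Theorem~5.1]{BBL}.
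\end{enumerate}
Suprema over trees do not change if the thresholds are restricted to be rational, so they are measurable. By item~1 of Assumption~\ref{hyp:forest}, we may condition on the sets $J_\ell$.

\subsection{Deviations over trees}

The first lemma counts partitions through the cardinalities of their cells, as is done for statistically equivalent blocks in \cite{LN}. Let $\mathcal U_L$ be the class of unions of leaves of a tree with at most $L$ leaves.

\begin{lemma}\label{lem:count}
The class $\mathcal U_L$ has at most $(8ed(1+k/L))^L$ traces on $k$ points, and its VC dimension is at most $CL$. For a fixed $z$ with $|z|\le1$, $\EE\Dev_\ell(z)\le C\sqrt{L/n}$.
\end{lemma}

\begin{proof}
Allowing empty cells, we may assume that there are exactly $L$ leaves. Record the shape of the tree, the coordinates cut, the leaves selected, and the number of points in each leaf. There are at most $4^Ld^L2^L\binom{k+L}{L}$ records, which is at most the stated number. A record determines the trace. Indeed, at each node it gives the number of points sent to the left, and the possible left sets are nested.

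If $k$ points are shattered, then $2^{k/L}\le8ed(1+k/L)$, so $k\le CL$. Finally,
\begin{equation}\label{eq:sup}
\Dev_\ell(z)=\sup_{U\in\mathcal U_L}(P_\ell-P)\bigl(z(2\one_U-1)\bigr),
\end{equation}
and the last claim follows from symmetrization and (F1).
\end{proof}

\subsection{The cost of reuse}

\begin{lemma}\label{lem:reuse}
Let $z=z_R$ be a function of a source observation that depends measurably on $R$, with $|z|\le1$. Let $\sigma\in(0,1]$ and $\rho>0$, and put $b_n=C(\sqrt{L/n}+\Psi(\sigma,\rho))$ for a suitable $C=C(d,\kappa)$.
\begin{enumerate}
\item[(a)] If $\EE Pz^2\le\sigma^2$ and $I\le n\rho$, then $\EE\Dev(z)\le b_n$.
\item[(b)] If $H+2\ln n\le n\rho$, then $\PP(Pz^2\le\sigma^2,\ \Dev(z)>b_n)\le n^{-2}$.
\end{enumerate}
For a fixed bounded $z$, $\Dev(z)\to0$ in mean and almost surely.
\end{lemma}

\begin{proof}
Let $\epsilon=C\sqrt{L/n}$ be the bound of Lemma~\ref{lem:count}. We first show that, for a fixed $z$ with $|z|\le1$ and every $\lambda>0$,
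\begin{equation}\label{eq:mgf}
\ln\EE\exp\Bigl(\frac{\lambda N}4\Dev(z)\Bigr)\le\lambda N\epsilon+N(e^\lambda-1)^2Pz^2 .
\end{equation}
By convexity, it is enough to prove this for $\Dev_\ell$. Put $t=1/(e^\lambda-1)$, so that $\lambda t\le1$. Let $z'=z\one_{\{|z|\le t\}}$ and $z''=z-z'$. Since $P|z''|\le Pz^2/t$,
\[
\Dev_\ell(z)\le\Dev_\ell(z')+P_\ell|z''|+Pz^2/t .
\]
By \eqref{eq:sup}, (F2) applies to $\Xi=N\Dev_\ell(z')/(2t)$ with $v=Pz^2/(4t^2)$. Take $u=\lambda t$, and use $e^u-1-u\le u\le1$. This gives
\[
\ln\EE\exp\Bigl(\frac{\lambda N}2\Dev_\ell(z')\Bigr)\le\frac32\lambda N\epsilon+\frac{NPz^2}{4t^2}.
\]
Since $e^{\lambda y}\le1+(e^\lambda-1)y$ for $y\in[0,1]$, we also have
\[
\ln\EE\exp\Bigl(\frac{\lambda N}2P_\ell|z''|\Bigr)\le N(e^\lambda-1)P|z''|\le\frac{NPz^2}{t^2}.
\]
By the Cauchy--Schwarz inequality and $\lambda\le1/t$, the left side of \eqref{eq:mgf} is at most $\frac34\lambda N\epsilon+(\frac18+\frac12+\frac14)NPz^2/t^2$. This proves \eqref{eq:mgf}.

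Now take $\lambda=\ln(1+\sqrt\rho/\sigma)$ and
\[
F=\frac{\lambda N}4\Dev(z_R)-\lambda N\epsilon-N\rho\,\frac{Pz_R^2}{\sigma^2}.
\]
After clipping, $|z_R|\le1$ for every value of $R$. By \eqref{eq:mgf}, $e^F$ has integral at most $1$ under $P^{\otimes n}\otimes Q$, for every probability measure $Q$.

Taking for $Q$ the law of $R$, (F3) gives $\EE F\le I$. Under the hypotheses of (a), this yields
\[
\EE\Dev(z_R)\le4\epsilon+4(1+\kappa^{-1})\rho/\lambda .
\]
Together with $\Dev(z_R)\le2$, it proves (a). By the definition of $H$, we have $\EE e^F\le e^H$. Hence $F\le H+2\ln n$ with probability at least $1-n^{-2}$, and (b) follows by the same rearrangement. For the last claim, replace $R$ by a constant and take $\sigma=1$, $\rho=2\ln n/n$.
\end{proof}

\subsection{Shrinking of the leaves}

An increasing change of each coordinate maps trees to trees, so we may assume here that $X\in[0,1]^d$. We track side lengths weighted by mass, as in the analysis of median trees \cite[Chapter~20]{DGL}. Diameters are taken in the supremum norm.

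\begin{lemma}\label{lem:shrink}
Let $\Phi=\langle\sum_{A\in T_\ell}P_\ell(A)\diam A\rangle$. Then $\EE\Phi\le d(K/N)^\gamma$, and $\Phi\to0$ almost surely under \eqref{eq:star}. Moreover, $\osc(\phi)$ vanishes for every fixed $\phi\in L^1(\mu)$.
\end{lemma}

\begin{proof}
Let $|A|_j$ be the $j$-th side length of $A$. Define $\Phi_j$ like $\Phi$, with $|A|_j$ in place of $\diam A$. Then $\Phi\le\sum_j\Phi_j$. Fix $j$.

Consider the sum of $P_\ell(A)^{1-\gamma}|A|_j$ over the current cells of tree $\ell$. A cut along $j$ multiplies the contribution of the cell by at most $(1-\delta)^{1-\gamma}$. Any other cut multiplies it by at most $2^\gamma$. By \eqref{eq:gamma}, the sum is a supermartingale started at $1$. Every leaf has $P_\ell(A)\le K/N$, so $\EE\Phi_j\le(K/N)^\gamma$.

Next fix $\epsilon>0$ and an integer $h$ with $\theta h\epsilon/2\ge1+1/\delta$. Put $u=\delta^{-h}K/N$, which is less than $1$ for large $n$. For an internal node $A$ of tree $\ell$, let $a_A=P_\ell(A)|A|_j/u$ if $P_\ell(A)\le u$, and $a_A=0$ otherwise. Let $\chi_A$ indicate that $A$ is cut along $j$. With sums over the internal nodes of the whole forest,
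\begin{equation}\label{eq:two}
\sum a_A\ge\frac{hB\Phi_j}u,\qquad\sum a_A\chi_A\le\frac B{\delta u}.
\end{equation}
The first inequality holds because, by balance, every leaf has at least $h$ strict ancestors of mass at most $u$. For the second, the sum of $P_\ell(A)|A|_j$ over the current cells of all trees starts at $B$ and never increases. It drops by at least $\delta P_\ell(A)|A|_j$ when $A$ is cut along $j$.

Since $a_A\in[0,1]$, the conditional expectation of $e^{-a_A\chi_A}$ just before the cut is at most $1-\theta a_A/2\le e^{-\theta a_A/2}$. Therefore
\[
\EE\exp\Bigl(\frac\theta2\sum a_A-\sum a_A\chi_A\Bigr)\le1 .
\]
By \eqref{eq:two}, the exponent is at least $B/u$ when $\Phi_j>\epsilon$. So $\PP(\Phi_j>\epsilon)\le\exp(-\delta^hBN/K)$, which is summable under \eqref{eq:star}.

Finally, if $\psi$ is $c$-Lipschitz, then $\osc(\phi)\le2\|\phi-\psi\|_1+c(\Phi+\Dev(1))$. Lipschitz functions are dense in $L^1(\mu)$, and the last claim follows.
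\end{proof}

\subsection{Unbounded outcomes}

\begin{lemma}\label{lem:stab}
Let $p>1$ and $p'=p/(p-1)$. There are random variables $\zeta_n\ge0$ with $\sum_n\EE\zeta_n^{p'}<\infty$ such that, for all $z$,
\[
\|S_wz\|_{(w)}\le(C+\zeta_n)(P_n|z|^p)^{1/p}.
\]
\end{lemma}

\begin{proof}
A union of $j$ leaves of any tree belongs to $\mathcal U_{(2d+1)j}$. To see this, keep only the $j-1$ cuts that separate the chosen leaves from one another. Each resulting cell contains one chosen leaf, which at most $2d$ further cuts isolate.

Let $N_U$ be the number of arm-$w$ estimation points of tree $\ell$ in $U$. For each $j\le N$, apply (F4) with $\alpha=N^{-p'-3}$, using Lemma~\ref{lem:count} and $j\ln(eN/j)\ge\ln(eN)$. Outside an event $\Omega_\ell$ of probability at most $N^{-p'-2}$, every union $U$ of $j\le N$ leaves satisfies
\[
N\mu_w(U)-2N_U\le Cj\ln(eN/j).
\]
At most $N$ leaves have $N_A\ge1$, and the others contribute nothing to $S_wz$. For the former, put $x_A=(N\mu_w(A)-2N_A)_+$. Applied to the leaves with the $j$ largest positive values, the last display shows that the $j$-th largest $x_A$ is at most $C\ln(eN/j)$. Hence $N^{-1}\sum x_A^{p'}\le C$. Also, $|\bar z_A|^p$ is at most the sum of $|z|^p$ over the estimation points of $A$. By H\"older's inequality,
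\[
\sum_A\mu_w(A)|\bar z_A|\le\frac1N\sum_A(2N_A+x_A)|\bar z_A|\le C(P_\ell|z|^p)^{1/p}\le C(P_n|z|^p)^{1/p}.
\]
On $\Omega_\ell$, the left side is at most the largest sample value of $|z|$, hence at most $n(P_n|z|^p)^{1/p}$. Take $\zeta_n=n\langle\one_{\Omega_\ell}\rangle$. By Jensen's inequality, $\EE\zeta_n^{p'}\le Cn^{-2}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

In both cases the intermediate models are uniformly bounded. So Assumption~\ref{hyp:data}(a) holds, and $I\le Cm$ by Lemma~\ref{lem:leak}(a).

(a) Steps 1 and 2 of the proof of Theorem~\ref{th:main} concern one arm, and they apply when $W\equiv w$. They show that a regression forest is $L^1$-consistent in mean if it is trained on an i.i.d.\ sample with bounded labels, even after adding a bounded perturbation whose empirical $L^1$ norm tends to zero in mean. We use this conditionally on the treatments. The covariate law within each arm is equivalent to $\mu$, so Step~4 allows us to use $\|\cdot\|_1$.

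With no perturbation, we obtain $\EE\|\hat f^s_w-f^s_w\|_1\to0$. For the offset forest, the labels $Y^t-f^s_w(X^t)$ have regression function $f^o_w$, and the perturbation is $f^s_w-\hat f^s_w$. It is independent of $\DD^t$, so its empirical norm tends to zero in mean. Hence $\EE\|E_w\|_2^2\to0$. Since $I=O(n)$, Theorem~\ref{th:main}(i) applies with some $\sigma\to0$.

(b) By Theorem~\ref{th:main}(i) with $\sigma=1$, it suffices to prove $\EE\|\Pi E_w\|_1\to0$. Condition on the target treatments. Arm $w$ has $k$ points, with $k\ge cm$ except on an event of vanishing probability. Their covariate law $\nu$ satisfies $c\mu\le\nu\le C\mu$. Let $j(x)$ index the nearest of these points to $x$, let $V_j$ be their Voronoi cells, and let $\varepsilon_j=Y^t_j-\tau^t_w(X^t_j)$. Then
\[
E_w(x)=\bigl[f^o_w(X^t_{j(x)})-f^o_w(x)\bigr]+(f^s_w-\hat f^s_w)(X^t_{j(x)})+\varepsilon_{j(x)} .
\]
We use Stone's lemmas \cite[Chapters 5 and 11]{DGL}. They state that a sample point is almost surely among the two nearest neighbours of at most $C$ others, and that for $\phi\in L^1(\nu)$,
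\[
\EE\!\int|\phi(X^t_{j(x)})|\,d\nu(x)\le C\!\int|\phi|\,d\nu,\qquad
\EE\!\int|\phi(X^t_{j(x)})-\phi(x)|\,d\nu(x)\to0 .
\]
Thus the first two terms of $E_w$ tend to zero in mean in $L^1(\mu)$.

For the third term, condition on the target covariates and draw independent points $\xi_j$ from $\mu(\cdot\mid V_j)$. Then
\begin{align*}
\EE\|\Pi\varepsilon_{j(\cdot)}\|_1
&\le2\,\EE\sup_{U\in\mathcal U_L}\Bigl|\sum_j\varepsilon_j\mu(V_j\cap U)\Bigr|\\
&\le2\,\EE\sup_{U\in\mathcal U_L}\Bigl|\sum_j\varepsilon_j\mu(V_j)\one_U(\xi_j)\Bigr|
\le C\Bigl(L\,\EE\sum_j\nu(V_j)^2\Bigr)^{1/2},
\end{align*}
by Jensen's inequality, symmetrization and (F1). The last expectation is $k$ times the probability that the first point is the nearest sample point to two new draws from $\nu$. On that event, it is among the two nearest neighbours of both draws in the set of all $k+2$ points. By exchangeability, this has probability at most $C/(k(k+1))$. The bound is therefore $C\sqrt{L/k}$, which tends to zero.\qed

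\section{Generalisation bound}\label{app:bound}

\begin{proof}[Proof of Theorem \ref{th:bound}]
Apply \eqref{eq:out} to $z=Z+E_w$, for which $q=\tau^t_w+E_w$. Subtracting the two arms gives
\[
r_n\le\osc(\tau^t)+\frac1\eta\sum_{w=0}^1\Bigl(\Dev(Z\one_w)+\Dev(E_w\one_w)+C\Dev(\one_w)+C\osc(\pi)\Bigr).
\]
By Lemmas \ref{lem:count} and \ref{lem:reuse}(a), the deviation terms have total expectation at most $C(\sqrt{L/n}+\Psi(\sigma,\rho))$.

Let $\phi$ be $\tau^t$ or $\pi$. On a leaf $A$, $|\phi-\phi_A|$ is at most $\min\{C\Lambda(\diam A)^a,2\|\phi\|_\infty\}$, $\mu$-almost everywhere. Replacing $\mu(A)$ by $P_\ell(A)$ and using Jensen's inequality gives
\[
\osc(\phi)\le C\Lambda\Phi^a+2\|\phi\|_\infty\Dev(1).
\]
By Lemma~\ref{lem:shrink}, $\EE\Phi^a\le C(K/n)^{a\gamma}$. This proves the bound on $\EE r_n$. The last statement follows from $\|\Pi(E_1-E_0)\|_1\le\|E_1-E_0\|_1$.
\end{proof}

\begin{thebibliography}{99}\small

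\bibitem{Bas} R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff (2018). Learners that use little information. \emph{Algorithmic Learning Theory}.

\bibitem{BL} M. Bladt and R. F. Lemvig (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.

\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem{CSW} D. Chetverikov, A. Shaikh and D. Wilhelm (2026). Inconsistency of deep random forests. arXiv:2612.06569.

\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem{Du} S. S. Du, J. Koushik, A. Singh and B. P\'oczos (2017). Hypothesis transfer learning via transformation functions. \emph{NeurIPS}.

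\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}.

\bibitem{EGI} A. R. Esposito, M. Gastpar and I. Issa (2021). Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \emph{IEEE Trans. Inform. Theory} 67.

\bibitem{Gal} R. G. Gallager (1968). \emph{Information Theory and Reliable Communication}. Wiley.

\bibitem{JMR24} B.-A. Jocteur, V. Maume-Deschamps and P. Ribereau (2024). Heterogeneous treatment effect-based random forest: HTERF. \emph{Comput. Statist. Data Anal.} 196.

\bibitem{JMR26} B.-A. Jocteur, V. Maume-Deschamps and P. Ribereau (2026). Transfer learning for causal forests. arXiv:2606.07693.

\bibitem{KPS} N. Kallus, A. M. Puli and U. Shalit (2018). Removing hidden confounding by experimental grounding. \emph{NeurIPS}.

\bibitem{Ken} E. H. Kennedy (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.} 17, 3008--3049.

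\bibitem{LR} H. Lin and M. Reimherr (2024). Smoothness adaptive hypothesis transfer learning. \emph{ICML}.

\bibitem{LN} G. Lugosi and A. Nobel (1996). Consistency of data-driven histogram methods for density estimation and classification. \emph{Ann. Statist.} 24, 687--706.

\bibitem{Nobel} A. Nobel (1996). Histogram regression estimation using data-dependent partitions. \emph{Ann. Statist.} 24, 1084--1105.

\bibitem{RZ} D. Russo and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{WW} S. Wager and G. Walther (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

\bibitem{WHS} X. Wang, T.-K. Huang and J. Schneider (2014). Active transfer learning under model shift. \emph{ICML}.

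\bibitem{WS} X. Wang and J. Schneider (2015). Generalization bounds for transfer learning under model shift. \emph{UAI}.

\bibitem{XR} A. Xu and M. Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}.

\end{thebibliography}
\end{document}
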